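\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eo}{\epsilon_{\mathrm{oracle}}}
\newcommand{\GR}{\operatorname{GameRegret}}
\newcommand{\SR}{\operatorname{SR}}
\newcommand{\LR}{\operatorname{LR}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\alg}{\textsc{Replay-CVaR}}

\title{Optimal Game Regret for Risk-Averse Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing the Conditional Value-at-Risk (CVaR) of $N$ losses is a game between a learner, who picks a model, and a sampler, who reweights the data. For bounded, possibly non-convex losses, an ERM oracle, and one observed loss per round, Curi, Levy, Jegelka and Krause bound the regret of this game over $T$ rounds by $O(\sqrt{TN\log N}+\eo T)$. Later work removed the logarithm. We show that the first term need not grow with $T$. Under the same assumptions, a deterministic algorithm has game regret at most $422N^{3/2}+\eo T$ at every risk level. We also prove a lower bound for randomized algorithms with an exact oracle. For a tail of $k$ examples, the minimax game regret is $\Theta\big((1-k/N)\min\{T,\sqrt{NT},N^{3/2}\}\big)$ when oracle calls are at least $\log_2N$ rounds apart. Calling the oracle in every round can save at most a factor $O(\log N)$.
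\end{abstract}

\section{Introduction}

A model with a small average loss can still fail badly on part of its data. The CVaR measures such failures by averaging only the $k$ largest of the $N$ losses. \citet{curi} optimize it through a repeated game in which a single loss is observed per round. Their main theorem needs no convexity, only an oracle for weighted empirical risk minimization (ERM), and gives game regret $O(\sqrt{TN\log N}+\eo T)$.

The rate $\sqrt T$ comes from treating the sampler's task as an adversarial bandit problem. But the sampler's opponent is restricted: it responds to the sampler within a fixed game, and its earlier models can be played again. We determine how much this is worth.

Our algorithm, \alg, has game regret $O(N^{3/2})+\eo T$, with a constant that does not depend on the risk level (Theorem~\ref{thm:upper}). Its main component is a sampler whose regret on any sequence of fully observed loss vectors is $O(\sqrt N)$, once the vectors are reweighted in hindsight by factors between $1$ and $3$ (Section~\ref{sec:sampler}). The players realize these weights by repeating earlier moves (Section~\ref{sec:learner}). The bound improves on $\sqrt{NT}$ when $T\gg N^2$. We then show that both the level $N^{3/2}$ and the threshold $N^2$ are optimal, in the sense stated in the abstract (Section~\ref{sec:guarantees}).

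\section{Related Work}

\paragraph{CVaR Optimization as a Game}
\citet{shalev} minimize the maximal loss with a bandit sampler, and \citet{curi} extend this to the CVaR. \citet{roux} give high-probability guarantees. \citet{soma} replace $\sqrt{TN\log N}$ by $\sqrt{NT}$ using the Tsallis entropy, which is the best bound we know to have been stated for this game. Their $\Omega(\sqrt{NT})$ lower bound uses fresh noise in each observation, so it does not apply to a fixed data set. The gradient methods of \citet{levy} and \citet{carmon} require convex Lipschitz losses and are not comparable with our results.

\paragraph{Low-Regret Cutting Planes}
The work closest to our upper bound concerns the cutting-plane game of \citet{gollapudi} and online inverse optimization. In the Euclidean ball of dimension $d$, \citet{cai} obtain regret $O(d)$ for every horizon. \citet{sakaueA} reaches the optimal $O(\sqrt d)$ for inverse optimization, and \citet{gupta} and \citet{zhou} reach it deterministically in the cutting-plane game. \citet{sakaueB} allows inconsistent cuts while predicting inside the domain.

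These results can be transferred to the CVaR game by spending one pass over the data on each cut. The domain has radius $k^{-1/2}$ and loss vectors have norm up to $\sqrt N$, so the Euclidean bound gives $O(N^2/\sqrt k)$ with an exact oracle. \citet{sakaueB} states his bounds through a width parameter; using the Gaussian width of our domain, the same calculation gives order $N^{3/2}\sqrt{\log(N/k)}$ for $k\le N/2$. Thus, for $k$ proportional to $N$, the order $N^{3/2}$ can already be deduced from this literature. We attain it for every $k$, below the Gaussian-width bound, and for the full duality gap. The lower bounds in this literature assume that a whole vector is revealed per round and do not yield ours.

\paragraph{Techniques}
Self-normalized metric updates and their analysis by a trace potential are due to \citet{cai}. Revoking an update after the iterate has moved away is an idea of \citet{gupta}. Our weights are an accuracy certificate in the sense of \citet{nemirovski}. Removing the factor $\sqrt{\log N}$ is analogous to the theorem of \citet{spencer}, whose algorithmic proofs freeze variables \citep{lovett} or use power regularizers \citep{pesenti}. For this purpose we introduce a regularizer that releases potential whenever a coordinate reaches a new maximum. It is related to the increasing learning rates of \citet{agarwal}. The variance argument in our lower bound is in the spirit of \citet{braverman}.

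\section{Problem Statement}

Let $L:\Theta\to[0,1]^N$ be a fixed vector of losses on an arbitrary set $\Theta$. For an integer $1\le k<N$, put
\[
\Q_k=\{q\in\mathbb R^N: 0\le q_i\le 1/k,\ \one^\top q=1\},\qquad J(\theta,q)=q^\top L(\theta).
\]
The empirical CVaR of $\ell\in\mathbb R^N$ at level $k/N$ is $\widehat{\mathbb C}[\ell]=\max_{q\in\Q_k}q^\top\ell$. We use the oracle of \citet{curi}.

\begin{assumption}[ERM Oracle]
Given a distribution $q$ on $[N]$, the oracle returns $\hat\theta$ with $J(\hat\theta,q)\le\inf_\theta J(\theta,q)+\eo$.
\end{assumption}

\paragraph{Protocol}
In round $t$ the players may call the oracle once. They then choose $\theta_t\in\Theta$, $q_t\in\Q_k$ and an index $i_t$, and observe $L_{i_t}(\theta_t)$. They have no other access to $L$. This is the feedback model of \citet[Section 4.1]{curi}. Their algorithm draws $i_t$ from $q_t$, whereas ours scans the indices in order. A \emph{strategy} specifies the moves of both players. It is \emph{$b$-spaced} if its oracle calls are at least $b$ rounds apart, so every strategy is $1$-spaced.

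\paragraph{Regret}
As in \citet{curi}, we assume a saddle point $(\theta^\star,q^\star)$, meaning that $J(\theta^\star,q)\le v\le J(\theta,q^\star)$ for all $\theta\in\Theta$ and $q\in\Q_k$, where $v=J(\theta^\star,q^\star)$. The game regret is
\[
\GR_T=\sum_{t=1}^T\big(J(\theta_t,q^\star)-J(\theta^\star,q_t)\big).
\]
Every summand is nonnegative. The regrets of the sampler and the learner are
\[
\SR_T=\max_{q\in\Q_k}\sum_{t=1}^T(q-q_t)^\top L(\theta_t),\qquad
\LR_T=\sum_{t=1}^TJ(\theta_t,q_t)-\inf_\theta\sum_{t=1}^TJ(\theta,q_t).
\]
Their sum is the cumulative duality gap. It is at least $\GR_T$, and our bound on it does not use the saddle point.

\paragraph{Large Tails}
Let $\rho=\min\{1,(N-k)/k\}$, so that $1-k/N\le\rho\le2(1-k/N)$. For $k>N/2$, the map $\tilde q\mapsto q=(\one-(N-k)\tilde q)/k$ is a bijection from $\Q_{N-k}$ to $\Q_k$, and
\begin{equation}\label{eq:complement}
(q-q')^\top\ell=\rho\,(\tilde q-\tilde q')^\top(\one-\ell).
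\end{equation}
In this case we always run the sampler on $\Q_{N-k}$ with losses $\one-\ell$ and play the image of its choice. This multiplies its regret by $\rho$.

\section{\alg: Bounded Regret for CVaR Optimization}

The algorithm works in \emph{passes} of $N$ rounds. During pass $s$, the sampler holds a distribution $p_s$, the learner holds a model $\vartheta_s$, and the players read all entries of $\ell_s=L(\vartheta_s)$. The rounds left after the last pass are spent replaying the pairs $(\vartheta_s,p_s)$.

\subsection{Sampler ($q$-Player) Algorithm}\label{sec:sampler}

The sampler works for any nonempty closed convex subset $\Q$ of the probability simplex. Let $\K=\{cq:c\in[0,1],\,q\in\Q\}$ and $\lambda=15N^{1/6}$. For $\mu,w>0$, define a Huber penalty on $\mathbb R$ and a bonus on $[0,\infty)$ by
\[
H_\mu(u)=\begin{cases}u^2/(2\mu),&|u|\le\mu,\\ |u|-\mu/2,&|u|\ge\mu,\end{cases}
\qquad
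B_w(u)=\begin{cases}4w^{-1/3}u-\frac12w^{-4/3}u^2,&u\le w,\\ \frac92u^{2/3}-w^{2/3},&u\ge w.\end{cases}
\]
Both are continuously differentiable, and
\begin{equation}\label{eq:bonus}
0\le B_w(u)\le\tfrac92u^{2/3},\qquad B_w''(u)=-\max\{u,w\}^{-4/3}.
\end{equation}

For each past pass $s$, the sampler stores a vector $g_s$ and a weight $a_s$. Some passes belong to an \emph{active} set $\A$; these have $a_s=2$ and a width $\mu_s>0$. For each example $i$, it stores a \emph{record} $w_i$. The state defines
\begin{align*}
F(y)&=\sum_s a_s\,g_s^\top y-\sum_{s\in\A}H_{\mu_s}(g_s^\top y)+\lambda\sum_{i=1}^NB_{w_i}(y_i),\\
M&=\lambda\diag(w_i^{-4/3})+\sum_{s\in\A}g_sg_s^\top/\mu_s .
\end{align*}
The function $F$ is strictly concave on $\K$. Maximizing it requires no access to $L$, and we assume this is done exactly.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: the sampler of \alg.}

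\smallskip
\textsc{Settle}: Set $x=\arg\max_{\K}F$. Set $w_i\leftarrow\max\{w_i,x_i\}$ for all $i$. For each $s\in\A$ with $|g_s^\top x|\ge\mu_s$, remove $s$ from $\A$ and set $a_s=2-\operatorname{sign}(g_s^\top x)$.

\smallskip
Start with $w_i=1/N$ and $\A=\emptyset$, and \textsc{Settle}. For $s=1,\dots,P$:
\begin{enumerate}
\item Play $p_s=x/\|x\|_1$, or any point of $\Q$ if $x=0$. Receive $\ell_s$.
\item Set $g_s=\ell_s-(p_s^\top\ell_s)\one$ and $a_s=2$. \textsc{Settle}.
\item If $g_s\ne0$, set $\mu_s=4g_s^\top M^{-1}g_s$, add $s$ to $\A$, and \textsc{Settle}.
\end{enumerate}
Output $\hat a_s=2-g_s^\top x/\mu_s$ for $s\in\A$, and $\hat a_s=a_s$ otherwise.
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:sampler}
For every $P$ and all adaptively chosen $\ell_1,\dots,\ell_P\in[0,1]^N$, Algorithm 1 outputs weights $\hat a_s\in[1,3]$ with
\[
\max_{q\in\Q}\sum_{s=1}^P\hat a_s\,(q-p_s)^\top\ell_s\le70\sqrt N.
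\]
\end{lemma}

\begin{proof}[Proof sketch]
Pass $s$ raises $\max F$ by at most $\mu_s/2$, and this amount is recovered if $s$ leaves $\A$. The passes that remain active cost $O(S^2/\lambda)$ in total, where $S=\sum_iw_i^{2/3}$. Raising records lowers $\max F$ by $\lambda$ times the increase in $S$. Since $\max F\ge F(0)=0$, these facts force $S=O(N^{1/3})$ and $\max F=O(\sqrt N)$. The full proof is in Appendix~\ref{app:sampler}.
\end{proof}

\subsection{Learner ($\theta$-Player) Algorithm}\label{sec:learner}

At the start of pass $s$, the learner calls the oracle on $p_s$ and receives $\vartheta_s$. For $T\ge3N$, the players make $P=\lfloor T/(3N)\rfloor$ passes. They then round the numbers
\[
\nu_s=T\,\hat a_s\Big/\sum_{r=1}^P\hat a_r\ \ge\ N
\]
to integers $n_s\ge N$ with sum $T$, as described in Appendix~\ref{app:upper}, and play $(\vartheta_s,p_s)$ for $n_s-N$ further rounds. For $T<3N$, they play the uniform distribution and the oracle's answer to it throughout.

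\begin{lemma}\label{lem:learner}
If each $\theta_t$ is an answer of the oracle to $q_t$, then $\LR_T\le\eo T$.
\end{lemma}
\begin{proof}
For any $\theta$, sum $J(\theta_t,q_t)\le J(\theta,q_t)+\eo$ over $t$.
\end{proof}

\subsection{Guarantees for CVaR Optimization}\label{sec:guarantees}

\begin{theorem}[Game Regret]\label{thm:upper}
For all $L:\Theta\to[0,1]^N$, all $1\le k<N$ and all $T$, \alg\ is deterministic, is $N$-spaced, and satisfies
\[
\GR_T\le\SR_T+\LR_T\le422\,\rho\,N^{3/2}+\eo T.
\]
If the players keep making passes and never replay, they need not know $T$, and $\GR_T\le71\rho N^{3/2}+3\eo T$ for all $T$ simultaneously.
\end{theorem}
\begin{proof}[Proof sketch]
After the replay, $\SR_T$ is the quantity in Lemma~\ref{lem:sampler} multiplied by a factor of at most $6N$, up to a rounding error. See Appendix~\ref{app:upper}.
\end{proof}

\begin{corollary}[Excess CVaR]
The average loss vector $\bar\ell=\frac1T\sum_tL(\theta_t)$ of \alg\ satisfies
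\[
\widehat{\mathbb C}[\bar\ell]\le\inf_\theta\widehat{\mathbb C}[L(\theta)]+422\rho N^{3/2}/T+\eo.
\]
If $\Theta$ and the losses are convex, the same bound holds for $\widehat{\mathbb C}[L(\frac1T\sum_t\theta_t)]$.
\end{corollary}
\begin{proof}
We have $\SR_T+\LR_T=T\,\widehat{\mathbb C}[\bar\ell]-\inf_\theta\sum_tJ(\theta,q_t)$ and $J(\theta,q_t)\le\widehat{\mathbb C}[L(\theta)]$. The last claim follows from Jensen's inequality and the monotonicity of $\widehat{\mathbb C}$.
\end{proof}

Here $\bar\ell$ lists the expected losses of a model drawn uniformly from the iterates. If only the final output matters, classical cutting-plane methods eventually converge faster than $1/T$. Theorem~\ref{thm:upper} controls the cost of all rounds played, and the next result shows that this cost is necessary.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are universal constants $c,N_0>0$ with the following property. Let $N\ge N_0$, $1\le k<N$ and $T,b\ge1$. For every randomized $b$-spaced strategy there is an instance, with a saddle point and a deterministic oracle with $\eo=0$, on which
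\[
\E\,\GR_T\ge\frac{c\,\rho}{1+(\log_2N)/b}\,\min\{T,\sqrt{NT},N^{3/2}\}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
We hide a random sign matrix with $m$ rows in the losses. The learner pays $\Omega(1/\sqrt m)$ per round until it can predict the signs of the column sums. Each oracle answer can be refined into a message of $O(\log N)$ bits that leaves the rows conditionally independent. With such messages, predicting the signs takes $\Omega(mN)$ bits. See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}[Minimax Game Regret]\label{cor:minimax}
Let $\eo=0$ and let $N$ exceed a universal constant. For all $1\le k<N$ and all $T$, the minimax expected game regret over $\lceil\log_2N\rceil$-spaced strategies is
\[
\Theta\Big((1-k/N)\min\{T,\sqrt{NT},N^{3/2}\}\Big).
\]
Over all strategies, it is smaller by at most a factor $O(\log N)$.
\end{corollary}
\begin{proof}[Proof sketch]
The middle term is attained by a mini-batch version of the sampler of \citet{soma}. See Appendix~\ref{app:minimax}.
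\end{proof}

\section{Conclusions}

With an exact ERM oracle, the regret of the CVaR game grows like $\sqrt{NT}$ for about $N$ passes over the data and then stops growing. The risk level enters only through the factor $1-k/N$. A logarithmic gap remains for strategies that call the oracle more often than once per $\log N$ loss evaluations. Our results count evaluations and oracle calls; we have not tried to reduce the cost of the two concave programs solved in each pass.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2017)]{agarwal} A.~Agarwal, H.~Luo, B.~Neyshabur, R.~Schapire. Corralling a band of bandit algorithms. COLT, 2017.
\bibitem[Braverman et~al.(2020)]{braverman} M.~Braverman, S.~Garg, D.~Woodruff. The coin problem with applications to data streams. FOCS, 2020.
\bibitem[Cai et~al.(2026)]{cai} Y.~Cai et al. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
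\bibitem[Carmon and Hausler(2022)]{carmon} Y.~Carmon, D.~Hausler. Distributionally robust optimization via ball oracle acceleration. arXiv:2203.13225, 2022.
\bibitem[Curi et~al.(2020)]{curi} S.~Curi, K.~Y.~Levy, S.~Jegelka, A.~Krause. Adaptive sampling for stochastic risk-averse learning. NeurIPS, 2020.
\bibitem[Gollapudi et~al.(2021)]{gollapudi} S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme, J.~Schneider. Contextual recommendations and low-regret cutting-plane algorithms. NeurIPS, 2021.
\bibitem[Gupta et~al.(2026)]{gupta} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, D.~Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore} T.~Lattimore, C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Ledoux and Talagrand(1991)]{ledoux} M.~Ledoux, M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
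\bibitem[Levy et~al.(2020)]{levy} D.~Levy, Y.~Carmon, J.~Duchi, A.~Sidford. Large-scale methods for distributionally robust optimization. NeurIPS, 2020.
\bibitem[Lovett and Meka(2015)]{lovett} S.~Lovett, R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 2015.
\bibitem[Nemirovski et~al.(2010)]{nemirovski} A.~Nemirovski, S.~Onn, U.~Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 2010.
\bibitem[Pesenti and Vladu(2023)]{pesenti} L.~Pesenti, A.~Vladu. Discrepancy minimization via regularization. SODA, 2023.
\bibitem[Roux et~al.(2021)]{roux} C.~Roux, E.~Wirth, S.~Pokutta, T.~Kerdreux. Efficient online-bandit strategies for minimax learning problems. arXiv:2105.13939, 2021.
\bibitem[Sakaue(2026a)]{sakaueA} S.~Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
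\bibitem[Sakaue(2026b)]{sakaueB} S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
\bibitem[Shalev-Shwartz and Wexler(2016)]{shalev} S.~Shalev-Shwartz, Y.~Wexler. Minimizing the maximal loss: how and why. ICML, 2016.
\bibitem[Soma et~al.(2022)]{soma} T.~Soma, K.~Gatmiry, S.~Gupta, S.~Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.
\bibitem[Spencer(1985)]{spencer} J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 1985.
\bibitem[Szarek(1976)]{szarek} S.~Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 1976.
\bibitem[Zhou(2026)]{zhou} Z.~Zhou. Online inverse linear optimization with optimal regret rates and quadratic overhead per round. arXiv:2612.23967, 2026.
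\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:sampler}}\label{app:sampler}

We use throughout that $\|g_s\|_\infty\le1$, that $g_s^\top q=(q-p_s)^\top\ell_s$ for $q\in\Q$, and that $\sum_iy_i^{2/3}\le N^{1/3}$ for $y\in\K$. For the current state, define
\[
S=\sum_iw_i^{2/3},\qquad \Gamma=\max_\K F+\lambda S-\frac12\sum_{s\in\A}\mu_s .
\]

\paragraph{Step 1: \textsc{Settle} preserves the maximizer and $\Gamma$.}
Let $x$ be the maximizer. Suppose $w_i$ is raised to $x_i$. The derivative of the $i$-th bonus at $x_i$ remains $3x_i^{-1/3}$, and its value drops by $x_i^{2/3}-w_i^{2/3}$, which is the increase in $S$.

Suppose $s$ is removed from $\A$, and let $u=g_s^\top x$. The term $2u-H_{\mu_s}(u)=2u-|u|+\mu_s/2$ becomes $2u-|u|$, and its derivative in $u$ remains $2-\operatorname{sign}u$.

Thus $\nabla F(x)$ is unchanged. The new $F$ is concave, so $x$ still maximizes it, and the changes in $\Gamma$ cancel. After \textsc{Settle},
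\begin{equation}\label{eq:settled}
x_i\le w_i\ \text{ for all }i,\qquad |g_s^\top x|<\mu_s\ \text{ for all }s\in\A.
\end{equation}

\paragraph{Step 2: a pass does not increase $\Gamma$.}
Assume $g_s\ne0$, since otherwise $F$ does not change. Let $F$ and $x$ be the objective and its maximizer before pass $s$. Then $g_s^\top x=0$, because $x$ is a multiple of $p_s$. Let $x'$, $w'$, $\A'$ and $M'$ denote the state after line 2.

By \eqref{eq:settled}, applied at both $x$ and $x'$, the Huber terms indexed by $\A'$ are quadratic on the segment $[x,x']$. Every $y$ on this segment also has $\max\{y_i,w_i\}\le w_i'$. By \eqref{eq:bonus} and the concavity of the remaining terms,
\[
F(x')\le F(x)+\nabla F(x)^\top(x'-x)-\tfrac12\|x'-x\|_{M'}^2\le F(x)-\tfrac12\|x'-x\|_{M'}^2,
\]
where $\|y\|_{M'}^2=y^\top M'y$. Hence
\[
F(x')+2g_s^\top x'\le F(x)+2g_s^\top(x'-x)-\tfrac12\|x'-x\|_{M'}^2\le F(x)+2g_s^\top M'^{-1}g_s=F(x)+\mu_s/2 .
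\]
The left side is the maximum of the objective after the linear term is added. So line 2 raises $\Gamma$ by at most $\mu_s/2$. Line 3 subtracts a nonnegative function from the objective and adds $\mu_s$ to $\sum_\A\mu_r$, so it lowers $\Gamma$ by at least $\mu_s/2$.

Initially $S=N^{1/3}$ and $\max F\le\frac92\lambda N^{1/3}$. Therefore, after every pass,
\begin{equation}\label{eq:gamma}
\Gamma\le\tfrac{11}2\lambda N^{1/3}.
\end{equation}

\paragraph{Step 3: the active widths satisfy $\sum_{s\in\A}\mu_s\le20S^2/\lambda$.}
Fix the current $w$ and $\A$. Let $\Sigma=S\diag(w_i^{-2/3})$, so that $g_s^\top\Sigma^{-1}g_s\le1$ for all $s$. For $s\in\A$, put
\[
V_s=\lambda\diag(w_i^{-4/3})+\sum_{r\in\A,\ r<s}g_rg_r^\top/\mu_r,\qquad e_s=g_s^\top V_s^{-1}g_s .
\]
Records only increase, and a pass that leaves $\A$ never returns. So the matrix $M$ that defined $\mu_s$ satisfies $M\succeq V_s$, and hence $e_s\ge\mu_s/4$.

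By Cauchy--Schwarz, $e_s^2\le g_s^\top V_s^{-1}\Sigma V_s^{-1}g_s$. The Sherman--Morrison formula then gives
\[
\tr(\Sigma V_s^{-1})-\tr\big(\Sigma(V_s+g_sg_s^\top/\mu_s)^{-1}\big)
=\frac{g_s^\top V_s^{-1}\Sigma V_s^{-1}g_s}{\mu_s+e_s}\ge\frac{e_s^2}{\mu_s+e_s}\ge\frac{\mu_s}{20}.
\]
Summed over $s\in\A$, the left side telescopes. The first trace equals $S^2/\lambda$ and the last is nonnegative, which proves the claim.

\paragraph{Step 4: the records stay small.}
Write $z=S/N^{1/3}$. Since $0\in\K$ and $F(0)=0$, inequality \eqref{eq:gamma} and Step 3 show that after every pass
\[
0\le\max_\K F\le\tfrac{11}2\lambda N^{1/3}-\lambda S+\frac{10S^2}\lambda=15\sqrt N\,f(z),\qquad f(z)=\frac{11}2-z+\frac{2z^2}{45}.
\]
The function $f$ is convex, with $f(10)=-1/18$ and $f(12)=-1/10$. So $z\notin[10,12]$ after every pass.

One call of \textsc{Settle} raises $S$ by at most $\sum_ix_i^{2/3}\le N^{1/3}$. Thus $1\le z\le2$ before the first pass, and each pass raises $z$ by at most $2$. By induction, $z<10$ at all times. By convexity $f\le f(1)$ on $[1,10]$, and so $\max_\K F\le15f(1)\sqrt N<70\sqrt N$.

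\paragraph{Step 5: the weights.}
Consider the final state. By \eqref{eq:settled}, all $\hat a_s$ lie in $[1,3]$. The concave function
\[
\hat F(y)=\sum_s\hat a_sg_s^\top y+\lambda\sum_iB_{w_i}(y_i)
\]
has $\nabla\hat F(x)=\nabla F(x)$, so $x$ maximizes it on $\K$. Moreover $\hat F(x)=F(x)-\sum_{s\in\A}(g_s^\top x)^2/(2\mu_s)\le F(x)$. The bonuses are nonnegative, so every $q\in\Q$ satisfies
\[
\sum_s\hat a_sg_s^\top q\le\hat F(q)\le\hat F(x)\le70\sqrt N. \tag*{\qedsymbol}
\]

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By Lemma~\ref{lem:learner} and \eqref{eq:complement}, the first claim follows if we show $\SR_T\le422N^{3/2}$ for $k\le N/2$ and arbitrary vectors $\ell_s$. For $T<3N$ this is trivial.

Let $T\ge3N$. Then $3N\le T/P\le6N$. Hence $\nu_s\ge T/(3P)\ge N$ and $T/\sum_r\hat a_r\le6N$. Lemma~\ref{lem:sampler} gives
\[
\sum_s\nu_sg_s^\top q\le420N^{3/2}\qquad\text{for all }q\in\Q_k.
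\]
To round, take a vertex $\nu'$ of the nonempty polytope
\[
\Big\{\nu'\in\mathbb R^P:\ \lfloor\nu_s\rfloor\le\nu'_s\le\lceil\nu_s\rceil,\quad \sum_s\nu'_s=T,\quad \sum_s\nu'_sg_s=\sum_s\nu_sg_s\Big\}.
\]
There are $N+1$ equality constraints, so at most $N+1$ coordinates of $\nu'$ are fractional. Their fractional parts sum to an integer. Round that many of them up and the rest down. This gives integers $n_s\ge N$ with sum $T$. Since $|g_s^\top q|\le1$,
\[
\SR_T=\max_{q\in\Q_k}\sum_sn_sg_s^\top q\le420N^{3/2}+N+1\le422N^{3/2}.
\]

For the second claim, let $k$ be arbitrary, let $p_s\in\Q_k$ be the distribution played in pass $s$, and put $u_s=(q^\star-p_s)^\top\ell_s$. Each round of this pass contributes
\[
0\le J(\vartheta_s,q^\star)-J(\theta^\star,p_s)\le u_s+\eo .
\]
The moves of Algorithm 1 do not depend on $P$, so Lemma~\ref{lem:sampler} applies to the $P=\lfloor T/N\rfloor$ completed passes. As $u_s+\eo\ge0$,
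\[
\sum_{s\le P}(u_s+\eo)\le\sum_{s\le P}\hat a_s(u_s+\eo)\le70\rho\sqrt N+3\eo P .
\]
Multiply by $N$. Each of the remaining $T-NP<N$ rounds contributes at most $\rho+\eo$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first prove two lemmas. The entropy $\mathsf H$ is measured in bits.

\begin{lemma}\label{lem:argmin}
Let $Y_1,\dots,Y_m$ be independent, with disjoint finite supports in a totally ordered set. There is a function $V$ of $(Y_1,\dots,Y_m)$ such that $V$ determines $\arg\min_jY_j$, every level set of $V$ is a product set, and $\mathsf H(V)\le4\lceil\log_2m\rceil+5$.
\end{lemma}
\begin{proof}
Assume $m\ge2$. For $r\ge0$, let $\mathcal G_{j,r}$ consist of the quantiles $\min\{y:\P(Y_j\le y)\ge l2^{-r}\}$ for $l=1,\dots,2^r$. These grids increase with $r$, contain the largest value of $Y_j$, and eventually contain all its values. An interval that misses $\mathcal G_{j,r}$ contains $Y_j$ with probability less than $2^{-r}$. Let $\lceil Y_j\rceil_r$ be the least point of $\mathcal G_{j,r}$ that is at least $Y_j$.

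Let $I=\arg\min_jY_j$, and let $R$ be the least $r$ with $\lceil Y_I\rceil_r<\min_{j\ne I}Y_j$. If $R\ge1$, let $I'$ be the least index other than $I$ with $Y_{I'}<\lceil Y_I\rceil_{R-1}$. Set $V=(I,R,\lceil Y_I\rceil_R,I')$, omitting $I'$ when $R=0$.

Consider a value $(j,r,y,j')$ with $r\ge1$, and let $y'$ be the least point of $\mathcal G_{j,r-1}$ that is at least $y$. Then $V$ takes this value exactly when
\[
\lceil Y_j\rceil_r=y,\qquad Y_l>y\ \ (l\ne j),\qquad Y_l>y'\ \ (l<j',\ l\ne j),\qquad Y_{j'}<y'.
\]
This is a product set. For $r=0$, only the first two conditions appear.

Given all variables except $Y_j$, the event $\{I=j,\ R>r\}$ confines $Y_j$ to an interval that misses $\mathcal G_{j,r}$. So $\P(R>r)\le m2^{-r}$, and $\E R\le\lceil\log_2m\rceil+2$. Encode $I$ and $I'$ with $\lceil\log_2m\rceil$ bits each, $R$ in unary with $R+1$ bits, and the grid point with $R$ bits. The expected length of this prefix code bounds $\mathsf H(V)$.
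\end{proof}

\begin{lemma}\label{lem:variance}
Let $Z$ be uniform on $\{\pm1\}^{m\times n}$ and let $\zeta_i=m^{-1/2}\sum_jZ_{ji}$. Let $\Pi$ be a function of $Z$ such that the rows of $Z$ are independent given $\Pi$. If $\sigma\in\{\pm1\}^n$ is determined by $\Pi$, then
\[
\frac1n\sum_i\E[\sigma_i\zeta_i]\le\sqrt{\frac{2\mathsf H(\Pi)}{mn}}.
\]
\end{lemma}
\begin{proof}
Let $\beta_{ji}=\E[Z_{ji}\mid\Pi]$. Conditional independence gives $\operatorname{Var}(\zeta_i\mid\Pi)=1-\frac1m\sum_j\beta_{ji}^2$. By the law of total variance,
\[
\E\big(\E[\zeta_i\mid\Pi]\big)^2=\frac1m\sum_j\E\beta_{ji}^2.
\]
Pinsker's inequality bounds $\E\beta_{ji}^2$ by twice the mutual information $\mathsf I(Z_{ji};\Pi)$. The entries of $Z$ are independent, so $\sum_{j,i}\mathsf I(Z_{ji};\Pi)\le\mathsf I(Z;\Pi)\le\mathsf H(\Pi)$. The claim follows by Cauchy--Schwarz.
\end{proof}

We now prove the theorem, first for $k\le N/2$.

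\paragraph{The instance.}
Put
\[
n=\lfloor N/2\rfloor,\qquad m=\min\{\lceil T/n\rceil,\lfloor n/1600\rfloor\},\qquad \gamma=\frac1{20\sqrt m}.
\]
Draw $Z$ uniformly from $\{\pm1\}^{m\times n}$, with rows $Z_j$. Let $\Theta_0=[m]\times\{\pm1\}^n\times\{0,\pm1\}^n$. For $\theta=(j,\sigma,\omega)\in\Theta_0$, set
\[
y=Z_j-\gamma\sigma-2\omega,\qquad L(\theta)=\Big(\frac12+\frac{\|\omega\|_1}{6n}\Big)\one+\frac1{12}(y,-y,0),
\]
where the final zero is present only for odd $N$. Since $\|y\|_\infty\le4$, all losses lie in $[0,1]$. Each loss depends on at most one entry of $Z$.

For any $q\in\mathbb R^N$ with $\one^\top q=1$, write $x_i=q_i-q_{n+i}$ for $i\in[n]$. Then
\begin{equation}\label{eq:payoff}
J(\theta,q)=\frac12+\frac1{12}\Big[Z_j^\top x-\gamma\sigma^\top x+2\sum_i\big(|\omega_i|/n-\omega_ix_i\big)\Big].
\end{equation}
The oracle minimizes separately over $j$, $\sigma$ and $\omega$, taking the lexicographically least minimizer. Only its choice of $j$ depends on $Z$. The minimum is $\frac12+\frac1{12}G(x)$, where
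\[
G(x)=\min_jZ_j^\top x-\gamma\|x\|_1-2\sum_i(|x_i|-1/n)_+\ \le\ 1 .
\]

By the minimax theorem, there is a saddle point $(\pi^\star,q^\star)$ in which $\pi^\star$ is a distribution on $\Theta_0$. Its value is $v\le7/12$. To obtain a pure saddle point, let $\Theta$ be the disjoint union of $\Theta_0$ and $[0,1]$. Draw $\theta^\star$ uniformly from $[0,1]$, set $L(\theta^\star)=\E_{\theta\sim\pi^\star}L(\theta)$, and set $L=\one$ on the rest of $[0,1]$. Then $(\theta^\star,q^\star)$ is a saddle point, and the oracle is still exact.

A run in which $L=\one$ on all of $[0,1]$ is independent of $\theta^\star$ and almost surely never plays it. It therefore agrees almost surely with the true run, and we analyze it instead. We also condition on the strategy's random seed, so that the run is a function of $Z$.

\paragraph{The cost of a round.}
Every $x$ in the cube $[-1/n,1/n]^n$ comes from a point of $\Q_k$, namely $q_i=(1/n+x_i)/2$ and $q_{n+i}=(1/n-x_i)/2$. Here we use $k\le n$. Clipping a point outside the cube to the cube strictly increases $G$. So the vector $x^\star$ associated with $q^\star$ lies in the cube and maximizes $G$ there. Write $u=nx^\star\in[-1,1]^n$.

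Fix a round $t$. Let $\sigma$ be the sign vector in $\theta_t$, or $\sigma=\one$ if $\theta_t\notin\Theta_0$. Put $\delta_i=(|u_i|-\sigma_iu_i)/2\in[0,1]$. Then
\begin{equation}\label{eq:round}
J(\theta_t,q^\star)-J(\theta^\star,q_t)\ge J(\theta_t,q^\star)-v\ge\frac{\gamma}{6n}\sum_i\delta_i .
\end{equation}
For $\theta_t\in\Theta_0$, this holds because each of the three terms in \eqref{eq:payoff} is at least its minimum, and the second exceeds its minimum by $\gamma(\|x^\star\|_1-\sigma^\top x^\star)$. For $\theta_t\notin\Theta_0$, it holds because $1-v\ge5/12$.

\paragraph{The equilibrium is correlated with the column sums.}
Let $\kappa=\min_{\|p\|_2=1}\frac1n\|Z^\top p\|_1$, and let $Z^{(i)}$ be the $i$-th column of $Z$. Khintchine's inequality \citep{szarek} states that $\E|p^\top Z^{(i)}|\ge\|p\|_2/\sqrt2$. With independent random signs $\varepsilon_i$, symmetrization and contraction \citep{ledoux} give
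\[
\E\sup_{\|p\|_2=1}\frac1n\sum_i\big(\E|p^\top Z^{(i)}|-|p^\top Z^{(i)}|\big)\le\frac2n\,\E\Big\|\sum_i\varepsilon_iZ^{(i)}\Big\|_2\le2\sqrt{\frac mn}\le0.05 .
\]
Hence $\E\kappa\ge0.65$.

By the minimax theorem, the maximum of $\min_jZ_j^\top x$ over the cube equals the minimum of $\frac1n\|Z^\top p\|_1$ over distributions $p$ on $[m]$. This is at least $\kappa/\sqrt m$, so $G(x^\star)\ge\kappa/\sqrt m-\gamma$. With $\zeta$ as in Lemma~\ref{lem:variance},
\begin{equation}\label{eq:corr}
\frac1n\sum_i\E[u_i\zeta_i]=\sqrt m\;\E\Big[\frac1m\sum_jZ_j^\top x^\star\Big]\ge\sqrt m\;\E\,G(x^\star)\ge0.6 .
\end{equation}

\paragraph{The learner's signs are nearly uncorrelated with them.}
We build a transcript that determines everything the players see. At a loss evaluation, append the entry of $Z$ involved, if any. At an oracle call with vector $x$, append the message of Lemma~\ref{lem:argmin} for the pairs $Y_j=(Z_j^\top x,j)$. These pairs are ordered lexicographically, and the lemma is applied to their law given the transcript so far. By induction, given the transcript, $Z$ is uniform on a product of sets of rows. So the rows remain independent and the lemma applies at every call.

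Let $\Pi$ be the transcript when $\theta_t$ is chosen, and let $\tau=1+(\log_2N)/b$. There have been at most $1+t/b$ calls. Each has conditional entropy at most $4\lceil\log_2m\rceil+5\le4\log_2N$. By the chain rule,
\[
\mathsf H(\Pi)\le4\tau t+4\log_2N.
\]
Let $T_0=\lfloor mn/(1600\tau)\rfloor$. For $N_0$ large enough, $4\log_2N\le n/400$ and $T_0\ge mn/(3200\tau)$. For $t\le T_0$ we get $\mathsf H(\Pi)\le mn/200$, and Lemma~\ref{lem:variance} gives $\frac1n\sum_i\E[\sigma_i\zeta_i]\le0.1$.

\paragraph{Conclusion for $k\le N/2$.}
Checking the two signs of $\sigma_iu_i$ shows that
\[
u_i\zeta_i\le\tfrac12(|\zeta_i|+\sigma_i\zeta_i)+\delta_i|\zeta_i|.
\]
Average over $i$ and take expectations. Using \eqref{eq:corr}, $\E\zeta_i^2=1$, $\delta_i^2\le\delta_i$ and Cauchy--Schwarz, we find for $t\le T_0$ that
\[
0.6\le0.5+0.05+\Big(\frac1n\sum_i\E\delta_i\Big)^{1/2}.
\]
So $\frac1n\sum_i\E\delta_i\ge1/400$. Later rounds contribute nonnegative amounts, and \eqref{eq:round} yields
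\[
\E\,\GR_T\ge\frac{\min\{T,T_0\}}{48000\sqrt m}.
\]
If $T\le n$, then $m=1$ and the right side is $\Omega(T/\tau)$. If $T>n$, then $mn\le2T$, so $T_0\le T$. The right side is then $\Omega(n\sqrt m/\tau)=\Omega(\min\{\sqrt{NT},N^{3/2}\}/\tau)$. Averaging over the seed preserves the bound, so it holds for some fixed $(Z,\theta^\star)$.

\paragraph{The case $k>N/2$.}
Take the instance $L$ above for $\Q_{N-k}$. Let $\bar L(\theta)=\one^\top L(\theta)/N$, which does not depend on $Z$ for $\theta\ne\theta^\star$. Define
\[
L'(\theta)=\tfrac12\one+\tfrac14\big((1+\rho)\bar L(\theta)\one-L(\theta)\big)\in[0,1]^N.
\]
For $q=(\one-(N-k)\tilde q)/k$ with $\one^\top\tilde q=1$, the identity $N/k=1+\rho$ gives
\[
q^\top L'(\theta)=\tfrac12+\tfrac\rho4\,\tilde q^\top L(\theta).
\]
So saddle points of the two games correspond, and the game regret for $L'$ is $\rho/4$ times that for $L$. An evaluation of $L'$ is simulated by one evaluation of $L$. An oracle call is simulated by one call at $\tilde q$, which the proof above allows even if $\tilde q$ has negative entries. The bound for $N-k$ now gives the claim. \qed

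\subsection{Proof of Corollary \ref{cor:minimax}}\label{app:minimax}

The lower bounds are Theorem~\ref{thm:lower} with $b=\lceil\log_2N\rceil$ and with $b=1$. The upper bound $O(\rho N^{3/2})$ is Theorem~\ref{thm:upper}. Playing a fixed distribution and the oracle's answer to it gives $\rho T$. By \eqref{eq:complement}, it remains to attain $O(\sqrt{NT})$ for $k\le N/2$.

We use the following standard bound \citep[Chapter 28]{lattimore}. Run mirror descent on $\Q_k$ from the uniform distribution, with regularizer $-2\sum_i\sqrt{q_i}$ and step size $\eta$. For nonnegative cost vectors $\hat c_s$ and any $q\in\Q_k$, its iterates $p_s$ satisfy
\[
\sum_s(p_s-q)^\top\hat c_s\le\frac{2\sqrt N}\eta+\eta\sum_s\sum_ip_{s,i}^{3/2}\hat c_{s,i}^2 .
\]

Split the rounds into batches of length $\lceil\sqrt N\rceil$, the last possibly shorter. In batch $s$, play $p_s$ and the oracle's answer $\vartheta_s$. For large $N$ this strategy is $\lceil\log_2N\rceil$-spaced. Draw the indices independently from $p_s$, and let $\hat c_{s,i}$ be $(1-L_i(\vartheta_s))/p_{s,i}$ times the number of draws of $i$.

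Consider a batch of length $h\le2\sqrt N$ and condition on its start. Then $\E\hat c_s=h(\one-L(\vartheta_s))$ and $\E\hat c_{s,i}^2\le h/p_{s,i}+h^2$. Hence
\[
\E\sum_ip_{s,i}^{3/2}\hat c_{s,i}^2\le h\sqrt N+h^2\le3h\sqrt N.
\]
Taking $q=q^\star$ and $\eta=T^{-1/2}$, and adding Lemma~\ref{lem:learner}, gives $\E\,\GR_T\le5\sqrt{NT}$. \qed

\end{document}
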